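\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hb}{\mathcal{H}^{\beta,\gamma}(Q)}
\newcommand{\Ab}{\mathcal{A}^{\beta,\gamma}(Q)}

\title{\bf Optimal Smoothing of Functional Observations\\ over a Large Graph:\\
Corrected Rates with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a noisy curve is recorded at each of the $n$ nodes of a graph of dimension $r$, and that the signal has smoothness $\beta$ over the graph and $\gamma$ in time. The main theorem of Roy and Ghosal (2021) gives the minimax rate as $n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}$. It cannot be proved as stated, because its lower bound is false. We show that the rate on their smoothness class is $n^{-s/(2s+1)}$ with $s=\min(\beta/r,\gamma)$, with $n/\log n$ in place of $n$ when $\beta=r\gamma$, and that their rate is exact on the larger anisotropic class. One short argument proves both facts, using only a lattice count, a projection estimator and random signs. We also find exactly when their Bayesian procedure contracts at the rate they state, and give a prior that attains the correct minimax rate. The Bayesian proofs need no tests, entropy bounds or small ball probabilities.
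\end{abstract}

\section{Introduction}
\label{sec:introduction}

Curves are often recorded on units linked by a network, such as temperatures at neighboring weather stations. When linked units carry similar signals, smoothing over the network as well as over time reduces the error, and one would like to know by how much.

For scalar observations, \citet{kz2018} measured smoothness through the graph Laplacian and derived the minimax rate by Pinsker's method, while \citet{kz2017} attained that rate with a randomly scaled Gaussian prior. \citet{rg} extended the framework to functional observations. Their Theorem~1 states that the minimax rate over a Sobolev ball $\Hb$ is
\begin{equation}
\label{eps}
\epsilon_n=n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}.
\end{equation}
Their argument builds a Pinsker estimator for double arrays, solves an implicit equation for its tuning parameter, and controls the mass that a Gaussian prior puts outside the ball. Their Theorem~2 states that a hierarchical Gaussian prior gives posterior contraction at the rate $\epsilon_n$. Throughout, we refer to the arXiv text of their paper.

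In this paper we give a much shorter treatment, which also corrects both statements. The upper bound in their Theorem~1 is true, and we prove it in a stronger form. The lower bound fails for every $\beta$, $\gamma$ and $r$. We determine the true rate on $\Hb$, and prove both bounds with the rate \eqref{eps} on the ball in which the two smoothness conditions are imposed separately. We add no assumption, and we drop their simplifying assumption on the smallest eigenvalues. Their Theorem~2 holds for some parameter values and fails for others. We prove it whenever it holds.

The tools behind the minimax result are classical. Bounding the risk from below on an inscribed cube goes back to \citet{assouad}, and \citet{dlm} compared projection estimators with the hardest rectangular subproblem. The lattice count is that of a hyperbolic cross \citep{dtu}. On Euclidean domains, the different rates for mixed and anisotropic smoothness are well known \citep{lin,neumann}. The corrected rates could also be deduced from general theorems on ellipsoids, such as Corollary~3.3 of \citet{neykov} or the results of \citet{allard}, which rest on packing arguments and on Pinsker's method respectively. Our proof invokes none of these results. Work related to the Bayesian argument is discussed after Lemma~\ref{oracle}.

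We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to positive constants that depend only on the fixed parameters of the graph sequence, the ball and the prior. The number $n$ is taken large, $\|\cdot\|$ is the Euclidean norm of an array, $\#$ denotes cardinality and $\mathbb{N}=\{1,2,\ldots\}$.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states the results. Explicit counterexamples appear in Section~\ref{sec:examples} and closing remarks in Section~\ref{sec:discussion}. The appendix contains all proofs.

\section{Model, prior and preliminaries}
\label{sec:model}

Let $\mathrm{L}$ be the Laplacian of a connected graph on $n$ nodes, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots\le\lambda_n$ and orthonormal eigenvectors $e_1,\ldots,e_n$. As in \citet{rg}, the graphs have dimension $r\ge1$, meaning that for some fixed $i_0\ge2$,
\begin{equation}
\label{geometry}
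\lambda_i\asymp(i/n)^{2/r},\qquad i_0\le i\le n.
\end{equation}

The nodes carry independent Gaussian processes $Y=(Y_1,\ldots,Y_n)$ with means $f=(f_1,\ldots,f_n)$ and a known common covariance kernel. Let $\kappa_j>0$ and $\psi_j$, $j\in\mathbb{N}$, be the eigenvalues and orthonormal eigenfunctions of this kernel. Each $f_i$ lies in its reproducing kernel Hilbert space $\HH$, and the norm of interest is given by $\|f\|_n^2=n^{-1}\sum_i\|f_i\|_{\HH}^2$. Expand $f=\sum_{i,j}\kappa_j^{1/2}\vartheta_{ij}\psi_je_i$ and put $Z_{ij}=\kappa_j^{-1/2}\int\langle Y,e_i\rangle\psi_j$. The problem then takes the equivalent canonical form
\begin{equation}
\label{canonical}
Z_{ij}=\vartheta_{ij}+W_{ij}\quad(1\le i\le n,\ j\in\mathbb{N}),\qquad \|f\|_n^2=n^{-1}\|\vartheta\|^2,
\end{equation}
with independent standard normal $W_{ij}$. We identify $f$ with $\vartheta$.

Fix $\beta,\gamma,Q>0$, and set
\[
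b=\beta/r,\qquad s=\min(b,\gamma),\qquad \omega=1/b+1/\gamma,
\]
so that $\epsilon_n=n^{-1/(2+\omega)}$. Let $\mu_i=1+(n^{2/r}\lambda_i)^\beta$. By \eqref{geometry}, and because $1\le\mu_i\le\mu_{i_0}$ for $i<i_0$,
\begin{equation}
\label{weights}
\mu_i\asymp i^{2b},\qquad 1\le i\le n.
\end{equation}
The ball of \citet{rg} and the anisotropic ball are, respectively,
\[
\Hb=\Big\{\vartheta:\sum_{i,j}\mu_i\,j^{2\gamma}\vartheta_{ij}^2\le nQ^2\Big\},\qquad
\Ab=\Big\{\vartheta:\sum_{i,j}\max(\mu_i,j^{2\gamma})\vartheta_{ij}^2\le nQ^2\Big\}.
\]
Clearly $\Hb\subset\Ab$. The first ball constrains the analogue of a mixed derivative, while the second constrains each direction separately.

For $p,q>1$, $a>0$ and $0<\delta\le n^{-2/r}$, consider the Gaussian process mixture prior
\begin{equation}
\label{prior}
f\,|\,c\sim\mathrm{GP}\big(0,(c/n)^p(\mathrm{L}+\delta\mathrm{I})^{-pr/2}\otimes\Omega\big),\qquad c^a\sim\mathrm{Exp}(1),
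\end{equation}
where $\Omega$ is the kernel $\sum_j\kappa_jj^{-q}\psi_j\otimes\psi_j$. With $\tau=c^p$, this means that the coefficients are conditionally independent and
\begin{equation}
\label{priorcoef}
\vartheta_{ij}\,|\,\tau\sim\N(0,\tau u_{ij}),\qquad u_{ij}=x_i\,j^{-q},\qquad x_i=\{n^{2/r}(\lambda_i+\delta)\}^{-pr/2}.
\end{equation}
The prior in Theorem~2 of \citet{rg} has $p=1+2\alpha/r$, $q=2\gamma+1$ and $\delta=n^{-2}$. Here $\alpha>0$, as is implicit in their proof. We shall also write
\[
\sigma=\max(2,\;p/b,\;q/\gamma),\qquad \Lambda_{p,q}(t)=\#\{(i,j)\in\mathbb{N}^2:i^pj^q\le t\},
\]
and we use the second notation for arbitrary positive exponents.

\section{Main results}
\label{sec:main}

The minimax rate on a class is the order of the square root of $\inf_{\hat f}\sup_f\E_f\|\hat f-f\|_n^2$, where $f$ ranges over the class and $\hat f$ over all estimators.

\begin{theorem}[Minimax rate]
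\label{minimax}
Let $\beta,\gamma,Q>0$.
\begin{enumerate}
\item[(i)] The minimax rate on $\Hb$ is
\[
\rho_n=\begin{cases}n^{-s/(2s+1)},&\beta\ne r\gamma,\\ (n/\log n)^{-s/(2s+1)},&\beta=r\gamma.\end{cases}
\]
\item[(ii)] The minimax rate on $\Ab$ is $\epsilon_n=n^{-\beta\gamma/(2\beta\gamma+\beta+r\gamma)}$.
\end{enumerate}
\end{theorem}

Since $1/s<\omega$, the ratio $\rho_n/\epsilon_n$ tends to zero polynomially. Part (i) thus proves the upper bound stated by \citet{rg} and refutes their lower bound. The discrepancy comes from one step. They bound the size of the set $\{(i,j):i^bj^\gamma\le t\}$ by $t^\omega$, the area of the enclosing rectangle, and then use this bound as the exact order. The exact order is $t^{1/s}$, up to a logarithm. The rectangle is the index set that belongs to $\Ab$.

We turn to the posterior. As the graph changes with $n$, so does the true signal. We say that the posterior contracts at the rate $\epsilon_n$ on $\Hb$ if $\E_{f^*}\Pi(\|f-f^*\|_n>M_n\epsilon_n\,|\,Y)\to0$ for every sequence $f^*\in\Hb$ and every $M_n\to\infty$. By Markov's inequality, this follows from $\mathcal{R}_n\lesssim\epsilon_n^2$, where
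\[
\mathcal{R}_n=\sup_{f^*\in\Hb}\E_{f^*}\E\big(\|f-f^*\|_n^2\,\big|\,Y\big).
\]

\begin{theorem}[Contraction rate: Exact range of validity]
\label{contraction}
In \eqref{prior}, take $p=1+2\alpha/r$ and $q=2\gamma+1$, where $\alpha>0$, $\beta\le\alpha+r/2$ and $\gamma\ge(\alpha-\beta)/r$. Let either $\delta=n^{-2}$ and $d=(r-1)p(2+\omega)$, or $\delta=n^{-2/r}$ and $d=0$. The posterior contracts at the rate $\epsilon_n$ on $\Hb$ if and only if
\begin{equation}
\label{range}
a\sigma\le p\,\omega\qquad\text{and}\qquad \sigma+d\le q\,\omega.
\end{equation}
In that case $\mathcal{R}_n\lesssim\epsilon_n^2$. The first inequality always holds when $a\le1$, and the second always holds when $d=0$.
\end{theorem}

\citet{rg} take $\delta=n^{-2}$ and assume $\gamma\ge\alpha/(ar)$ in place of \eqref{range}. That assumption is neither necessary nor sufficient. If $a$ is large, the light tail of $c$ forces oversmoothing. If $r>1$, the shift $n^{-2}$ multiplies the prior variance along the constant eigenvector by $x_1=n^{(r-1)p}$. For scalar data this affects one coefficient, but here it affects a whole curve, which may then be badly undersmoothed.

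The proof rests on the following inequality for scale mixtures of Gaussian priors.

\begin{lemma}
\label{oracle}
Let $Z_k=\vartheta_k^*+W_k$, $k\in\mathbb{N}$, with $\|\vartheta^*\|<\infty$ and independent standard normal $W_k$. Let the prior be $\vartheta_k\,|\,\tau\sim\N(0,\tau u_k)$ independently, where $u_k>0$, $\sum_ku_k<\infty$, and $\tau$ has any distribution $\nu$ on $(0,\infty)$. Put
\[
D(t)=\sum_k\log(1+tu_k),\qquad N(t)=\#\{k:tu_k\ge1\},\qquad B(t)=\sum_k\frac{(\vartheta_k^*)^2}{1+tu_k},
\]
and $F(t)=1+B(t)+N(t)-\log\nu[t,2t]$. Suppose that, for some $A\ge1$,
\begin{equation}
\label{regular}
D(t)\le A\{1+N(t)\}\quad\text{for all }t>0.
\end{equation}
Then there is a constant $C$, depending only on $A$, such that for every $t>0$,
\begin{enumerate}
\item[(i)] $\E_{\vartheta^*}\E(\|\vartheta-\vartheta^*\|^2\,|\,Z)\le CF(t)$;
\item[(ii)] $\E_{\vartheta^*}\E(g(\tau)\,|\,Z)\le CF(t)$ whenever $g\ge0$ and $\int e^g\,d\nu\le2$.
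\end{enumerate}
\end{lemma}

The idea is that the marginal log-likelihood of $\tau$ is small wherever the posterior risk given $\tau$ is large. This holds for all $\tau$ at once, up to the maxima of two random walks with negative drift. So we never need to find where the posterior of $\tau$ concentrates.

Explicit marginal likelihoods were used for scaled Gaussian priors by \citet{svz} and \citet{sv}, and for a finite grid of hyperparameters by \citet{durastanti}. Oracle contraction rates for hierarchical priors appear in \citet{sv} and, through tests and entropy, in \citet{rs}. Uniform bounds over monotone shrinkage factors come from the theory of ordered smoothers \citep{kneip,bd}. Lemma~2.4 and Condition~1.1 of \citet{cgk} are close relatives of our random walk bound and of \eqref{regular}. The final use of Jensen's inequality is standard in information-theoretic risk bounds \citep{zhang}. The proof of Lemma~\ref{oracle} is a short, self-contained combination of these ideas.

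For the graph prior, the terms of $F$ are estimated as follows.

\begin{lemma}
\label{graph}
The prior \eqref{prior} satisfies \eqref{regular} with $A$ independent of $n$. Uniformly in $f^*\in\Hb$ and $t\ge1$,
\begin{equation}
\label{master}
F(t)\lesssim nt^{-2/\sigma}+\Lambda_{p,q}(t)+t^{a/p}+(x_1t)^{1/q}.
\end{equation}
\end{lemma}

By Theorem~\ref{minimax}, contraction at the rate $\epsilon_n$ does not establish optimality on $\Hb$. The two lemmas show at once how to obtain it.

\begin{theorem}[Optimal and adaptive priors]
\label{optimal}
In \eqref{prior}, take $\delta=n^{-2/r}$ and $a\le1$.
\begin{enumerate}
\item[(i)] If $p=(2+1/s)b$ and $q=(2+1/s)\gamma$, then $\mathcal{R}_n\lesssim\rho_n^2$.
\item[(ii)] If $p=q>1$, then $\mathcal{R}_n\lesssim(n/\log n)^{-2s/(2s+1)}$ for all $\beta,\gamma>0$ with $s\le p/2$.
\end{enumerate}
\end{theorem}

The first prior attains the minimax rate exactly. The second involves neither $\beta$ nor $\gamma$, and loses at most a logarithmic factor.

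\section{Illustrations}
\label{sec:examples}

The path on $n$ nodes has $\lambda_i=4\sin^2\{\pi(i-1)/(2n)\}$ and $r=1$. Let $\beta=1$ and $\gamma=2$, so that $\mu_i\ge1+4(i-1)^2\ge i^2$. Estimate $\vartheta_{ij}$ by $Z_{ij}$ if $ij^2\le n^{1/3}$, and by zero otherwise. At most $n^{1/3}\sum_jj^{-2}$ coefficients are kept, and on $\mathcal{H}^{1,2}(Q)$ the squares of the others sum to at most $Q^2n^{1/3}$. Hence
\[
\sup_{f\in\mathcal{H}^{1,2}(Q)}\E_f\|\hat f-f\|_n^2\le(\pi^2/6+Q^2)\,n^{-2/3}.
\]
The rate \eqref{eps} would require a risk of order at least $n^{-4/7}$.

On the same graph, let $\alpha=\beta=\gamma=1$. Then $p=q=\sigma=3$ and $\omega=2$. The hypotheses of Theorem~2 of \citet{rg} allow every $a\ge1$, but by \eqref{range} its conclusion holds exactly for $0<a\le2$.

On the square lattice, where $r=2$, let $\alpha=\beta=2$, $\gamma=a=1$ and $\delta=n^{-2}$. Their hypotheses hold again, while the second inequality in \eqref{range} reads $15\le6$. Replacing the shift by $\delta=n^{-1}$ restores the conclusion.

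\section{Discussion}
\label{sec:discussion}

The minimax theorem of \citet{rg} can be repaired by keeping either its class or its rate. On their class, only the rougher of the two directions determines the exponent. Their rate, in which both directions contribute, belongs to the anisotropic class. In both cases the graph enters only through \eqref{weights}. Pinsker's method is designed to give sharp constants, and for rates it can be dispensed with. We have not treated their results on random series priors, credible balls or discrete domains, although any claim of optimality on $\Hb$ should now be measured against $\rho_n$.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{minimax}]
\emph{Counting.} Let $0<p\le q$ and $t\ge1$. Since $\lfloor z\rfloor\asymp z$ for $z\ge1$,
\begin{equation}
\label{count}
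\Lambda_{p,q}(t)=\sum_{j\le t^{1/q}}\big\lfloor(tj^{-q})^{1/p}\big\rfloor\asymp t^{1/p}\sum_{j\le t^{1/q}}j^{-q/p}\asymp
\begin{cases}t^{1/p},&p<q,\\ t^{1/p}\log(et),&p=q.\end{cases}
\end{equation}
The case $p>q$ follows by symmetry. For (i), put $w_{ij}=i^bj^\gamma$ and $t=1/\rho_n$. For (ii), put $w_{ij}=\max(i^b,j^\gamma)$ and $t=1/\epsilon_n$. By \eqref{weights}, the weights defining the ball are of the order $w_{ij}^2$. Let $\mathcal{D}=\{(i,j)\in\mathbb{N}^2:w_{ij}\le t\}$. All its elements have $i\le n$, because $t\le n^b$. Its size is $\Lambda_{b,\gamma}(t)$ in (i) and $\lfloor t^{1/b}\rfloor\lfloor t^{1/\gamma}\rfloor\asymp t^\omega$ in (ii). In both cases, the choice of $t$ gives
\begin{equation}
\label{balance}
\#\mathcal{D}\asymp n/t^2.
\end{equation}

\emph{Upper bound.} Let $\hat\vartheta_{ij}=Z_{ij}$ on $\mathcal{D}$ and $\hat\vartheta_{ij}=0$ elsewhere. For $\vartheta$ in the ball,
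\[
\E_\vartheta\|\hat\vartheta-\vartheta\|^2=\#\mathcal{D}+\sum_{(i,j)\notin\mathcal{D}}\vartheta_{ij}^2\le\#\mathcal{D}+t^{-2}\sum_{i,j}w_{ij}^2\vartheta_{ij}^2\lesssim n/t^2.
\]

\emph{Lower bound.} Let $\vartheta_{ij}=\pm h$ on $\mathcal{D}$, with independent fair signs, and $\vartheta_{ij}=0$ elsewhere. Then $\sum w_{ij}^2\vartheta_{ij}^2\le h^2t^2\#\mathcal{D}\lesssim h^2n$. So for a small $h>0$ not depending on $n$, all these arrays lie in the ball. By independence, the posterior of $\vartheta_{ij}$, $(i,j)\in\mathcal{D}$, depends only on $Z_{ij}$. Its odds are $e^{2hZ_{ij}}$, so its variance is $h^2/\cosh^2(hZ_{ij})$. The expectation of this variance is a number $v(h)>0$ depending only on $h$. The maximal risk of any estimator is at least the Bayes risk, which equals $v(h)\,\#\mathcal{D}\asymp n/t^2$.

Dividing both bounds by $n$ shows that the minimax rate is $1/t$.
\end{proof}

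\begin{proof}[Proof of Lemma~\ref{oracle}]
Relabel so that $u_1\ge u_2\ge\cdots$, and put $l_k=\tau u_k/(1+\tau u_k)$. Given $\tau$ and $Z$, the $\vartheta_k$ are independent $\N(l_kZ_k,l_k)$. By convexity of the square, $R_\tau=\E(\|\vartheta-\vartheta^*\|^2\,|\,\tau,Z)$ satisfies
\begin{equation}
\label{risk}
R_\tau=\sum_k\big[l_k+\{l_kW_k-(1-l_k)\vartheta_k^*\}^2\big]\le\sum_kl_k(1+W_k^2)+\sum_k(1-l_k)(\vartheta_k^*)^2.
\end{equation}
Let $m_\tau$ be the density of the marginal law $\bigotimes_k\N(0,1+\tau u_k)$ with respect to the true law of $Z$. Multiplying the one-dimensional density ratios gives
\begin{equation}
\label{likelihood}
2\log m_\tau=-D(\tau)+\sum_kl_kW_k^2-\sum_k(1-l_k)\{2\vartheta_k^*W_k+(\vartheta_k^*)^2\}.
\end{equation}
Almost surely, $\sum_k\vartheta_k^*W_k$ and $\sum_ku_kW_k^2$ converge. As $l_k\le\tau u_k$, the series above then converge for all $\tau$ simultaneously.

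\emph{A bound uniform in $\tau$.} Let $S=\sum_kl_k$. We have $-\log(1-l)\ge l+l^2/2$, and $l_k\ge1/2$ for $N(\tau)$ indices, so $D(\tau)\ge S+N(\tau)/8$. In particular $S\le D(\tau)$, and \eqref{regular} gives $N(\tau)\ge S/A-1$. Therefore $D(\tau)\ge(1+3\eta)S-1$ with $\eta=1/(24A)$. Combining this with \eqref{risk} and \eqref{likelihood},
\[
\eta R_\tau+2\log m_\tau\le1+\sum_kl_k\xi_k+\sum_k(1-l_k)\zeta_k,
\]
where $\xi_k=(1+\eta)W_k^2-1-2\eta$ and $\zeta_k=-2\vartheta_k^*W_k-(\vartheta_k^*)^2/2$. Now $l_k=\int_0^1\mathbf{1}\{l_k>z\}\,dz$, and each set $\{k:l_k>z\}$ is a finite initial segment of $\mathbb{N}$. Applying Fubini's theorem to the absolutely convergent series $\sum_kl_k(\xi_k-\zeta_k)$, we obtain, for all $\tau$,
\begin{equation}
\label{key}
\eta R_\tau+2\log m_\tau\le X:=1+\sup_{M\ge0}\sum_{k\le M}\xi_k+\sup_{M\ge0}\sum_{k>M}\zeta_k.
\end{equation}

To bound $\E X$, recall the maximal inequality: a nonnegative supermartingale with initial mean one ever exceeds $e^z$ with probability at most $e^{-z}$. Since $\E\xi_k=-\eta<0$, there is a $\chi>0$, depending only on $A$, with $\E e^{\chi\xi_k}\le1$. Also $\E e^{\zeta_k/4}=1$. Apply the inequality to $\exp(\chi\sum_{k\le M}\xi_k)$ with $M$ increasing, and to $\exp(\frac14\sum_{k>M}\zeta_k)$ with $M$ decreasing from an arbitrarily large value. The two suprema in \eqref{key} exceed $z$ with probabilities at most $e^{-\chi z}$ and $e^{-z/4}$. Hence $\E X\le5+1/\chi$.

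\emph{Averaging over $\tau$.} The posterior of $\tau$ has $\nu$-density $m_\tau/m$, where $m=\int m_\tau\,d\nu$. Its Kullback--Leibler divergence from $\nu$ is nonnegative, that is, $\E(\log m_\tau\,|\,Z)\ge\log m$. Thus \eqref{key} yields
\begin{equation}
\label{averaged}
\eta\,\E(\|\vartheta-\vartheta^*\|^2\,|\,Z)\le X-2\log m.
\end{equation}
For $\tau\in[t,2t]$, \eqref{likelihood} gives $-2\E_{\vartheta^*}\log m_\tau=D(\tau)-S+B(\tau)\le2D(t)+B(t)$. We may assume that $\nu[t,2t]>0$. Restrict the integral defining $m$ to $[t,2t]$, and use Jensen's inequality and \eqref{regular} to get
\begin{equation}
\label{evidence}
-\E_{\vartheta^*}\log m\le-\log\nu[t,2t]+D(t)+B(t)/2\le AF(t).
\end{equation}
Taking expectations in \eqref{averaged} proves (i).

For (ii), Jensen's inequality gives $\E(g(\tau)\,|\,Z)\le\log\int e^gm_\tau\,d\nu-\log m$. As $\E_{\vartheta^*}m_\tau=1$, the first term has expectation at most $\log2$. The second is covered by \eqref{evidence}.
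\end{proof}

\begin{proof}[Proof of Lemma~\ref{graph}]
The $x_i$ are nonincreasing. By \eqref{geometry} and $\delta\le n^{-2/r}$, we have $x_i\asymp i^{-p}$ for $i\ge i_0$, and hence $x_i\gtrsim i^{-p}$ for all $i$.

Fix $t>0$ and write $z_i=tx_i$. Row $i$ contributes $\lfloor z_i^{1/q}\rfloor$ to $N(t)$. Since $q>1$, its contribution to $D(t)$ is
\[
\sum_j\log(1+z_ij^{-q})\le\min\Big\{z_i\sum_jj^{-q},\ \int_0^\infty\log(1+z_iy^{-q})\,dy\Big\}\lesssim\min(z_i,z_i^{1/q}).
\]
Let $I$ be the number of rows with $z_i\ge1$. Then $I\le N(t)$, and these rows contribute at most a multiple of $N(t)$ to $D(t)$. Put $I'=\max(I+1,i_0)$. The rows $I<i<I'$ contribute a bounded amount. Any row $i\ge I'$ has $z_i\le x_i/x_{I'}\lesssim(I'/i)^p$. Since $p>1$, these rows together contribute at most a multiple of $I'\lesssim1+N(t)$. This proves \eqref{regular}.

Now let $t\ge1$. By the definition of $\sigma$,
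\[
(1+tu_{ij})^{-1}\le(tu_{ij})^{-2/\sigma}\lesssim t^{-2/\sigma}i^{2p/\sigma}j^{2q/\sigma}\le t^{-2/\sigma}i^{2b}j^{2\gamma},
\]
so $B(t)\lesssim nt^{-2/\sigma}$. Separating the rows $i<i_0$ gives $N(t)\le i_0(x_1t)^{1/q}+\Lambda_{p,q}(C't)$ for a constant $C'\ge1$, and $\Lambda_{p,q}(C't)\asymp\Lambda_{p,q}(t)$ by \eqref{count}. Finally, $\nu[t,2t]=e^{-t^{a/p}}-e^{-(2t)^{a/p}}\gtrsim e^{-t^{a/p}}$. These three bounds give \eqref{master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{contraction}]
The hypotheses say that $p>1$, $q=2\gamma+1$ and $2b\le p\le q+2b$. Thus $\sigma=\max(p/b,q/\gamma)$. Trivially $p/b<p\omega$ and $q/\gamma<q\omega$. Moreover, $p/b\le q/b+2<q\omega$ and $q/\gamma=2+1/\gamma<p\omega$. Hence
\begin{equation}
\label{slack}
\sigma<\min(p,q)\,\omega,
\end{equation}
which proves the last sentence of the theorem. Put $T=1/\epsilon_n$, so that $n=T^{2+\omega}$, $n\epsilon_n^2=T^\omega$ and $x_1=T^d$. By \eqref{count} and \eqref{slack}, $\Lambda_{p,q}(T^\sigma)\lesssim T^\omega$. For $0<y\le1$, Lemma~\ref{graph} therefore gives
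\begin{equation}
\label{powers}
F(T^{\sigma y})\lesssim T^{\omega+2(1-y)}+T^{a\sigma y/p}+T^{(\sigma y+d)/q}.
\end{equation}

\emph{Sufficiency.} Under \eqref{range}, the choice $y=1$ gives $F(T^\sigma)\lesssim n\epsilon_n^2$. By Lemma~\ref{oracle}(i), $\mathcal{R}_n\lesssim\epsilon_n^2$.

\emph{Necessity.} Suppose that \eqref{range} fails. Let $t=T^{\sigma y}$, with a constant $y\in(0,1)$ to be chosen close to $1$. Take the index $k=(\lceil t^{1/p}\rceil,1)$ if $\sigma=p/b$, and $k=(i_0,\lceil t^{1/q}\rceil)$ otherwise. It is a valid index, since $t^{1/p}\le T^\omega\le n$. In either case $u_k\asymp1/t$, and the weight of $k$ in $\Hb$ is of the order $t^{2/\sigma}$. So the ball contains a $\vartheta^*$ supported at $k$ with
\[
(\vartheta_k^*)^2\asymp nt^{-2/\sigma}=T^{\omega+2(1-y)}.
\]
Let $\P$ be the joint law under which $Z$ is drawn with mean $\vartheta^*$ and then $(\tau,\vartheta)$ is drawn from the posterior. We show that the event $\mathcal{E}=\{\|\vartheta-\vartheta^*\|^2\le T^\omega\log n\}$ has $\P(\mathcal{E})\to0$. This rules out contraction, with $M_n=\sqrt{\log n}$.

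Under $\P$, we have $\vartheta_k-\vartheta_k^*=-(1-l_k)\vartheta_k^*+l_kW_k+l_k^{1/2}W'$ with $W'$ standard normal. If $\tau\le t$, then $1-l_k\gtrsim1$. Since $(\vartheta_k^*)^2/(T^\omega\log n)\to\infty$, it follows that $\P(\mathcal{E},\tau\le t)\to0$. It remains to treat $\tau>t$.

Suppose first that $\sigma+d>q\omega$. Choose $y$ with $\sigma y+d>q\omega$, and let $J=\lfloor(x_1t)^{1/q}\rfloor\asymp T^{(\sigma y+d)/q}$. Given $Z$ and $\tau>t$, the errors $\vartheta_{1j}-\vartheta_{1j}^*$, $j\le J$, are independent normal variables with variances at least $1/2$. Any such variable $V$ has $\E e^{-V^2}\le2^{-1/2}$, whatever its mean. By Markov's inequality,
\[
\P(\mathcal{E},\tau>t)\le\exp(T^\omega\log n)\,2^{-J/2}\to0.
\]

Otherwise $\sigma+d\le q\omega$ and $a\sigma>p\omega$. Choose $y$ with $a\sigma y/p>\omega+2(1-y^2)$. The function $g(\tau)=\tau^{a/p}/2$ has $\int e^g\,d\nu=2$. Markov's inequality, Lemma~\ref{oracle}(ii) and \eqref{powers}, with $y^2$ in place of $y$, give
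\[
\P(\tau>t)\lesssim t^{-a/p}F(T^{\sigma y^2})\lesssim T^{-a\sigma y/p}\big(T^{\omega+2(1-y^2)}+T^{a\sigma y^2/p}\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{optimal}]
Here $x_1=1$ and $a\le1$, so the last two terms in \eqref{master} are bounded by a multiple of $\Lambda_{p,q}(t)$. By Lemmas~\ref{oracle} and~\ref{graph},
\[
\mathcal{R}_n\lesssim t^{-2/\sigma}+n^{-1}\Lambda_{p,q}(t),\qquad t\ge1.
\]
In (i), we have $p,q\ge2s+1$ and $\sigma=2+1/s$. Take $t=\rho_n^{-\sigma}$, so that $\Lambda_{p,q}(t)=\Lambda_{b,\gamma}(1/\rho_n)\asymp n\rho_n^2$ by \eqref{balance}. In (ii), we have $\sigma=p/s$. Take $t=(n/\log n)^{p/(2s+1)}$ and use \eqref{count}.
\end{proof}

\end{document}
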